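\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\allowdisplaybreaks

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\tp}{\tilde{\phi}}

\begin{document}

\title{Bipartite Communities, Rank by Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bipartite community is a pair of disjoint vertex sets such that most of the edges touching the pair run between its two sides. Yancey and Yancey found $k$ disjoint bipartite communities in which the $i$th best has bipartite conductance $O\big(k^{3/2}\sqrt{\Sigma}/(k+1-i)\big)$, where $\Sigma$ is the sum of the $k$ smallest eigenvalues of the signless normalized Laplacian. We improve this to
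$$O\left(\sqrt{\frac{\log(1+\min\{i,k+1-i\})}{k+1-i}\,\Sigma}\right),$$
which is optimal for every $i$ and $k$.

This follows from a finer theorem that matches communities with individual eigenvalues. Let $m$ measure how many eigenvalues lie within a constant factor of the $k$th. There is one family of $k$ communities such that, for every $j\geq m$, all but about $2j$ of them obey Cheeger's bound for the $(k-j)$th eigenvalue, with a constant independent of $k$. No community exceeds Cheeger's bound for the $k$th eigenvalue by more than a factor $O(\sqrt{\log(m+1)})$. The same theorem holds for classical communities, where it strengthens Li's recent higher-order Cheeger inequality.
\end{abstract}

\section{Introduction}

Many questions about large networks come down to finding groups of vertices that interact mostly with one another. Sometimes such a group has two sides, and the interactions run from one side to the other. Yancey and Yancey \cite{YY} call this a \emph{bipartite community}, and they discuss examples from biology, the web and telecommunications. When $k$ communities are reported, some will be better than others. This paper determines what the spectrum guarantees at each position in the list.

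Let $G=(V,E)$ be an undirected graph with $n$ vertices, positive edge weights $w_{uv}$, and no loops or isolated vertices. Write $d(u)=\sum_v w_{uv}$ and $\cV(S)=\sum_{u\in S}d(u)$. Let $w(S)$ be the weight of the edges inside $S$, and let $w(S,\bar S)$ be the weight of the edges leaving $S$. The \emph{conductance} of a nonempty set is $\phi_G(S)=w(S,\bar S)/\cV(S)$. A bipartite community is a pair of disjoint sets $S,S'$, not both empty, and its \emph{bipartite conductance} is
$$\tp_G(S,S')=\phi_G(S\cup S')+\frac{2w(S)+2w(S')}{\cV(S\cup S')}.$$
Let $\lambda_1\leq\cdots\leq\lambda_n$ be the eigenvalues of the normalized Laplacian $L$. The signless normalized Laplacian $2I-L$ has eigenvalues $\tl_i=2-\lambda_{n+1-i}$. We read an eigenvalue with index $0$ as $0$, and one with index above $n$ as $\infty$. Logarithms are natural.

For classical communities, Lee, Oveis Gharan and Trevisan \cite{LGT} found $k$ disjoint sets of conductance $O(k^2\sqrt{\lambda_k})$. They, and independently Louis, Raghavendra, Tetali and Vempala \cite{LRTV}, also found $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. A large gap removes the logarithm: if $\lambda_{4k}\geq C(\log k)^2\lambda_{2k}$, then there are $k$ disjoint sets of conductance $O(\sqrt{\lambda_{2k}})$ \cite{LGT}. For exactly $k$ sets and the eigenvalue $\lambda_k$, Lau's book \cite{Lau} gives the factor $(\log k)^{3/2}$. Li recently obtained the optimal dependence on $k$, and reports that Lau did so independently.

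\begin{theorem}[Li \cite{Li}]\label{li}
For $1\leq k\leq n$ there are disjoint nonempty sets $S_1,\ldots,S_k$ with $\phi_G(S_i)\leq O(\sqrt{\lambda_k\log(k+1)})$ for each $i$.
\end{theorem}

For bipartite communities, Trevisan \cite{T} found one pair with $\tp_G\leq(2\tl_1)^{1/2}$. Liu \cite{L} found $k$ disjoint pairs with $\tp_G\leq O(k^3\tl_k^{1/2})$, and Atay and Liu \cite{AL} extended this to signed graphs. The main theorem of \cite{YY} strengthens Liu's bound, and it takes the rank of each community into account.

\begin{theorem}[Yancey and Yancey \cite{YY}]\label{yy}
Let $\Sigma=\tl_1+\cdots+\tl_k$.\\
(A) There are $k$ disjoint bipartite communities with $\tp_G(S_i,S_i')\leq O\big(\frac{k^2}{k+1-i}\sqrt{\Sigma/k}\big)$.\\
(B) There are $\lfloor k/2\rfloor$ disjoint bipartite communities with $\tp_G(S_i,S_i')\leq O\big(\frac{k\sqrt{\log k}}{k/2+1-i}\sqrt{\Sigma/k}\big)$.
\end{theorem}

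Both theorems reduce the spectrum to one number, and both charge every community a factor that grows with $k$. Our main theorem bounds the better communities by smaller eigenvalues. It also shows that only the eigenvalues close to $\tl_k$ cause a logarithmic loss, and that only a comparable number of communities suffer it.

\begin{theorem}\label{main}
For $\gamma>3$ and $0<\epsilon\leq1$ there is a constant $C=C(\gamma,\epsilon)$ with the following property. Let $1\leq k\leq n$, and let $m$ be the least positive integer with $\tl_{k+m}\geq\gamma\tl_{k-m}$. Then there are disjoint bipartite communities $(S_1,S_1'),\ldots,(S_k,S_k')$ that satisfy both of the following.\\
(A) $\tp_G(S_i,S_i')\leq C\sqrt{\tl_{k-j}}$ whenever $j\geq m$ and $i\leq k-(2+\epsilon)j$.\\
(B) $\tp_G(S_i,S_i')\leq C\sqrt{\tl_k\log(1+\min\{i,m\})}$ for every $i$.\\
The same holds for $k$ disjoint nonempty sets, with $\phi_G$ and $\lambda_i$ in place of $\tp_G$ and $\tl_i$, for every $\gamma>2$.
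\end{theorem}

The theorem assumes nothing about the spectrum, because $m$ always exists and is at most $k$. In particular, the classical form of (B) contains Theorem \ref{li}. In the terms of Theorem \ref{yy}, we obtain the following.

\begin{cor}\label{main cor}
There is an absolute constant $C$ such that for $1\leq k\leq n$ there are $k$ disjoint bipartite communities with
$$\tp_G(S_i,S_i')\leq C\sqrt{\frac{\log(1+\min\{i,k+1-i\})}{k+1-i}\,\big(\tl_1+\cdots+\tl_k\big)}\qquad(1\leq i\leq k).$$
The same holds for classical communities.
\end{cor}

At $i=k$ this gains a factor of $k^{3/2}$ over Theorem \ref{yy}.A: all $k$ communities have bipartite conductance $O(\sqrt\Sigma)$. For $i\leq k/2$ it replaces the factor in Theorem \ref{yy}.B by $\sqrt{\log(i+1)}$.

Sharpness comes from a variant of the noisy hypercubes of \cite{LGT} and \cite{YY}.

\begin{ex}[Antipodal noisy hypercubes]\label{cube}
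Let $t\geq2$ be an integer and let $\rho=1-1/(2\log t)$. Let $Q_{t,N}$ be the complete graph on $\{-1,1\}^N$ in which the edge $uv$ has weight $\prod_l\frac{1-\rho u_lv_l}{2}$. As $N\to\infty$ we have $\tl_1=\cdots=\tl_N\to1-\rho$ and $\tl_{N+1}\to1-\rho^3$. For large $N$, among any $t$ disjoint bipartite communities there is one with bipartite conductance at least $1/5$.
\end{ex}

We will see that Corollary \ref{main cor} is optimal up to the constant for every pair $i,k$, and that the numbers $3$ and $2$ in Theorem \ref{main} cannot be lowered. We do not decide the endpoint values of $\gamma$ and $\epsilon$. Our proofs use extremal choices, and we do not claim an efficient algorithm.

Section 2 proves Theorem \ref{main} and Corollary \ref{main cor}. Section 3 verifies Example \ref{cube} and the claims of sharpness.

\section{Proof of Theorem \ref{main}}

We build the communities in stages, one for each scale of the spectrum, so that a stage destroys no more old communities than its net gain. Each stage maximizes a potential. If the maximizer has too few members, then many low-energy functions almost vanish on them, and we round those functions to raise the potential.

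Several ingredients are borrowed. Cores and the inequality (\ref{stable}) are signed versions of notions in \cite[Section 7.7]{Lau}, as presented in \cite{Li}. Li also uses that inequality to split sets and to round functions with little mass on the sets already chosen. Local search for sets that cannot be split appears in \cite{GT}. Gaussian rounding of the spectral embedding is from \cite{LRTV}, and tensor powers of normalized vectors are a standard rounding device; see \cite{CMM}.

\subsection{Definitions and set-up}

Following \cite{AL}, give each edge a sign $\sigma_{uv}\in\{-1,1\}$. Put $q=2$ if all signs are positive, and $q=3$ otherwise. For functions on $V$, let $\langle f,g\rangle=\sum_ud(u)f(u)g(u)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\sum_ud(u)|f(u)|$. Define
$$\cE(f)=\sum_{uv\in E}w_{uv}|f(u)-\sigma_{uv}f(v)|^2,\qquad \cT(f)=\sum_{uv\in E}w_{uv}|f(u)-\sigma_{uv}f(v)|.$$
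Then $\cE(f)=\langle f,\Delta f\rangle$, where $\Delta f(u)=f(u)-d(u)^{-1}\sum_vw_{uv}\sigma_{uv}f(v)$. Let $\mu_1\leq\cdots\leq\mu_n$ be the eigenvalues of $\Delta$.

A \emph{community} is a nonzero function $x:V\to\{-1,0,1\}$, and its \emph{ratio} is $\beta(x)=\cT(x)/\|x\|_1$. Disjointness and containment of communities refer to their supports. If all signs are negative, then $\mu_i=\tl_i$ and $\beta(\one_S-\one_{S'})=\tp_G(S,S')$. If all signs are positive, then $\mu_i=\lambda_i$ and the support of $x$ has conductance at most $\beta(x)$. It therefore suffices to prove Theorem \ref{main} for $\beta$ and $\mu_i$, with arbitrary signs and $\gamma>q$.

A community $x$ is a \emph{core} if no nonzero restriction $x\one_T$ has smaller ratio. Every community restricts to a core whose ratio is no larger. Moreover,
\begin{equation}\label{sweep}
\text{the support of any $y\neq0$ contains a core of ratio at most $\cT(y)/\|y\|_1$.}
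\end{equation}
This is Trevisan's rounding \cite{T}: the functions $x_t=\sgn(y)\one_{\{|y|>t\}}$ satisfy $\int_0^\infty\cT(x_t)\,dt=\cT(y)$ and $\int_0^\infty\|x_t\|_1\,dt=\|y\|_1$. On each component of $G$, the kernel of $\Delta$ is zero or is spanned by a community of ratio $0$. So $\mu_i=0$ gives $i$ disjoint cores of ratio $0$.

A \emph{family} is a set of disjoint cores, possibly empty. It \emph{covers} the union of their supports. We say that $\cG$ \emph{enlarges} $\cF$ if
$$|\cF\setminus\cG|\leq|\cG|-|\cF|.$$
This relation is transitive. A set $U\subseteq V$ is \emph{$\Phi$-occupied} if it is the set covered by some family with ratios at most $2\Phi$.

For a map $F:V\to\R^h$, operators act on each coordinate and quadratic forms are summed over the coordinates. We write $|\cdot|$ for the Euclidean norm and $F'(u)=F(u)/|F(u)|$, with $F'(u)=0$ if $F(u)=0$. For $h\geq1$ and $\lambda>0$, an \emph{$(h,\lambda,\alpha)$-space for $U$} is an $h$-dimensional space of functions, each of which satisfies
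$$\cE(f)\leq\lambda\|f\|^2\qquad\text{and}\qquad\|f\one_U\|^2\leq\alpha\|f\|^2.$$
Its \emph{embedding} is the map $F=(f_1,\ldots,f_h)$ given by an orthonormal basis. Thus $\sum_ud(u)F(u)F(u)^T=I$, $\|F\|^2=h$, $\cE(F)\leq\lambda h$ and $\|F\one_U\|^2\leq\alpha h$.

\subsection{Finding a family whose members cannot be split}

Let $x$ be a core with support $S$. An edge $uv$ inside $S$ is \emph{good} if $x(u)=\sigma_{uv}x(v)$. For $u\in S$, let $b(u)$ be the weight of all other edges at $u$. For $T\subseteq S$, let $b(T)=\sum_{u\in T}b(u)$, and let $\partial(T)$ be the weight of the good edges between $T$ and $S\setminus T$. Then $\cT(x\one_T)=b(T)+\partial(T)$. Subtracting $b(S\setminus T)+\partial(T)\geq\beta(x)\cV(S\setminus T)$ from $b(S)=\beta(x)\cV(S)$ gives
\begin{equation}\label{stable}
b(T)\leq\beta(x)\cV(T)+\partial(T).
\end{equation}
Call $x$ \emph{$\delta$-solid} if $\partial(T)\geq\delta\min\{\cV(T),\cV(S\setminus T)\}$ for all $T\subseteq S$.

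\begin{lemma}\label{cores}
(i) A core $x$ that is not $\delta$-solid contains two disjoint cores of ratio at most $\beta(x)+2\delta$.\\
(ii) If $U$ is $\Phi$-occupied, then $\cT(y\one_{V\setminus U})\leq\cT(y)+2\Phi\|y\one_U\|_1$ for all $y$.\\
(iii) Let a family of $\delta$-solid cores cover $U$, and let $\Pi$ be the orthogonal projection onto its span. Then $\|f\one_U-\Pi f\|^2\leq2\delta^{-2}\cE(f)$ for all $f$.
\end{lemma}
\begin{proof}
For (i), take a set $T$ that violates solidity. By (\ref{stable}), both $x\one_T$ and $x\one_{S\setminus T}$ have ratio at most $\beta(x)+2\delta$. Restrict them to cores.

For (ii), integrate (\ref{stable}) over the level sets of $|y|$ in the support $S$ of each core to get
$$\sum_{u\in S}b(u)|y(u)|\leq2\Phi\|y\one_S\|_1+\sum_{uv\text{ good}}w_{uv}|y(u)-\sigma_{uv}y(v)|.$$
An edge with $u\in U$ and $v\notin U$ contributes $w_{uv}|y(v)|\leq w_{uv}|y(u)-\sigma_{uv}y(v)|+w_{uv}|y(u)|$ to $\cT(y\one_{V\setminus U})$. The display bounds the sum of the terms $w_{uv}|y(u)|$. Good edges contribute nothing to $\cT(y\one_{V\setminus U})$, so no term of $\cT(y)$ is used twice.

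For (iii), take the good edges of one core $x$ and add loops to restore the degrees. This graph has conductance at least $\delta$, so by Cheeger's inequality \cite{C} its second eigenvalue is at least $\delta^2/2$. Apply this to the function $xf$ on $S$ and sum over the cores. Cores with one vertex contribute zero.
\end{proof}

\begin{lemma}\label{exchange}
Let $\Phi>0$ and $0<\eta\leq1/2$. Let $\cF$ be a family in $V'\subseteq V$ with fewer than $k$ members and ratios at most $\Phi/2$. Suppose that $\cF$ has no enlargement in $V'$ with $k$ members and ratios at most $2\Phi$. Then $V'$ contains a family $\cG$ with $r<k$ members, covering a set $U$, such that\\
(i) its members are $(\eta\Phi/4)$-solid and have ratio at most $2\Phi$;\\
(ii) $V'\setminus U$ contains at most $\eta(k-r)$ disjoint cores of ratio at most $\Phi$;\\
(iii) $|\cF\setminus\cG|\leq k-|\cF|$ and $k-r\leq2(k-|\cF|)$.
\end{lemma}
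\begin{proof}
Give a core the value $\psi(x)=\min\{1,2-\beta(x)/\Phi\}$, and let $\Psi$ denote the total value of a family. Consider the families $\cH$ in $V'$ that have at most $k$ members, have ratios at most $2\Phi$, and satisfy
\begin{equation}\label{admissible}
\Psi(\cH)\geq|\cF|+|\cF\setminus\cH|.
\end{equation}
The family $\cF$ is one of them. Choose $\cH$ among them with $\Psi(\cH)$ maximum. Since $\Psi(\cH)\leq|\cH|$, it enlarges $\cF$, and so $|\cH|<k$. Let $\cG$ consist of its members of value greater than $\eta$.

If $x\in\cG$ is not $(\eta\Phi/4)$-solid, replace it in $\cH$ by the two cores of Lemma \ref{cores}(i). Their ratios are at most $2\Phi$, and their total value is at least $2\psi(x)-\eta>\psi(x)$. If $x\in\cF$, then both have value $1$ and $\Psi$ rises by $1$. So (\ref{admissible}) is preserved in all cases, contrary to maximality. This proves (i).

The members of $\cH\setminus\cG$ have total value at most $\eta(k-r)$, and none belongs to $\cF$. If (ii) failed, we could replace them by $\lfloor\eta(k-r)\rfloor+1\leq k-r$ cores of value $1$, again contrary to maximality. Finally,
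$$|\cF|+|\cF\setminus\cG|\leq\Psi(\cH)\leq r+\eta(k-r)\leq k-(k-r)/2,$$
which gives (iii).
\end{proof}

\subsection{Finding communities outside an occupied set}

Throughout this subsection, $U$ is $\Phi$-occupied and $Z=V\setminus U$.

\begin{lemma}\label{random}
Let $p,\nu,M,\tau>0$. Suppose that a random function $y$ has $\mathbb{P}[y(u)\neq0]\leq p$ for each $u$, and that
$$\E\|y\one_Z\|_1\geq\nu,\qquad\E\|y\|_1^2\leq M\nu^2,\qquad\E\big[\cT(y)+2\Phi\|y\one_U\|_1\big]\leq\tau\nu.$$
Then $Z$ contains at least $1/(32pM)$ disjoint cores of ratio at most $4\tau$.
\end{lemma}
\begin{proof}
Take $N=\lceil1/(2p)\rceil$ independent copies $y_1,\ldots,y_N$ of $y\one_Z$, and put
$$z_i=\sgn(y_i)\Big(|y_i|-\sum_{l\neq i}|y_l|\Big)_+ .$$
The $z_i$ have disjoint supports. The map $\R^N\to\R^N$ used here is odd, continuous and piecewise linear. On each piece its Jacobian has at most one nonzero row, with entries $\pm1$, so the map is $1$-Lipschitz in $\ell_1$. Hence $\sum_i\cT(z_i)\leq\sum_i\cT(y_i)$, and Lemma \ref{cores}(ii) gives $\E\sum_i\cT(z_i)\leq N\tau\nu$. At any vertex, all copies other than $y_i$ vanish with probability at least $1-(N-1)p\geq1/2$. So $\E\|z_i\|_1\geq\nu/2$.

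Let $\mathcal I$ be the set of $i$ with $z_i\neq0$ and $\cT(z_i)\leq4\tau\|z_i\|_1$. The other indices contribute at most $N\nu/4$ to $\E\sum_i\|z_i\|_1$. By Cauchy--Schwarz,
$$N\nu/4\leq\E\sum_{i\in\mathcal I}\|y_i\|_1\leq\sqrt{\E|\mathcal I|}\,\sqrt{NM\nu^2}.$$
Thus some outcome has $|\mathcal I|\geq N/(16M)$, and (\ref{sweep}) finishes the proof.
\end{proof}

We apply this twice to $y=Y\circ F$, where $Y:\R^h\to\R$ is a random odd function. If $\E|Y(\xi)-Y(\xi')|\leq B|\xi-\xi'|\max\{|\xi|,|\xi'|\}$ for all $\xi,\xi'$, then Cauchy--Schwarz over the edges gives
\begin{equation}\label{variation}
\E\,\cT(Y\circ F)\leq B\|F\|\sqrt{\cE(F)}.
\end{equation}
Each time, we check the hypothesis by integrating the derivative of $Y$ along the segment from $\xi$ to $\xi'$.

\begin{lemma}\label{gauss}
There are absolute constants $0<c_0\leq1\leq C_0$ such that, if $U$ has an $(h,\lambda,\alpha)$-space with $\alpha\leq1/2$, then $Z$ contains at least $c_0h$ disjoint cores of ratio at most $C_0\big(\sqrt{\lambda\log(h+1)}+\alpha\Phi\big)$.
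\end{lemma}
\begin{proof}
Let $z$ be a standard Gaussian, and choose $\theta$ with $\mathbb{P}[|z|>\theta]=p=1/(4h)$. Then $1\leq\theta\leq\sqrt{2\log(8h)}$. Put $X=(|z|-\theta)_+$ and $\nu_l=\E X^l$. We have
$$\nu_l=\sqrt{2/\pi}\,e^{-\theta^2/2}\int_0^\infty t^le^{-\theta t-t^2/2}\,dt,$$
and the same expression with $l=0$ equals $p$. So for $l=1,2,4$, the moment $\nu_l$ is within constant factors of $p\theta^{-l}$.

Let $F$ be the embedding, let $g$ be a standard Gaussian vector in $\R^h$, and set
$$Y(\xi)=\sgn(g\cdot\xi)\big(|g\cdot\xi|-\theta|\xi|\big)_+^2,\qquad y=Y\circ F.$$
Then $\mathbb{P}[y(u)\neq0]\leq p$, $\E\|y\one_Z\|_1\geq h\nu_2/2$ and $\E\|y\one_U\|_1\leq\alpha h\nu_2$.

For an even function $\varphi$ and standard Gaussians $z,z'$ with correlation $\rho$, the Hermite expansion gives $\E\varphi(z)\varphi(z')\leq(\E\varphi)^2+\rho^2\E\varphi^2$. Since $\sum_{u,v}d(u)d(v)(F(u)\cdot F(v))^2=h$, we obtain
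$$\E\|y\|_1^2\leq h^2\nu_2^2+h\nu_4=O(h^2\nu_2^2).$$

At $\xi\neq0$, write $g=z\xi/|\xi|+g^\perp$, where $g^\perp$ is orthogonal to $\xi$ and independent of $z$. The derivative of $Y$ in a unit direction $e$ has absolute value at most $2|\xi|X(X+|g^\perp\cdot e|)$. So (\ref{variation}) holds with $B=2(\nu_2+\nu_1)=O(\theta\nu_2)$, and $\E\,\cT(y)=O(\theta\sqrt\lambda\,h\nu_2)$. Apply Lemma \ref{random} with $\nu=h\nu_2/2$ and $M=O(1)$.
\end{proof}

The logarithm disappears when the map is concentrated near a suitable set of directions.

\begin{lemma}\label{concentrated}
Let $\Lambda,\kappa>0$, and let $F:V\to\R^h$ satisfy $\cE(F)\leq\Lambda h$ and $\|F\one_U\|^2\leq\alpha h$. Let $g$ be a random unit vector such that $\E gg^T=I/h$ and $\|g\cdot F\|\leq1$ always. If
\begin{equation}\label{fourth}
\sum_{u\in Z}d(u)|F(u)|^2\,\E(g\cdot F'(u))^4\geq\kappa,
\end{equation}
then $Z$ contains at least $\kappa^3h/256$ disjoint cores of ratio at most $32(\sqrt\Lambda+\alpha\Phi)/\kappa$.
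\end{lemma}
\begin{proof}
Note that $\|F\|^2=h\,\E\|g\cdot F\|^2\leq h$. Put $\theta=\kappa/2$ and
$$Y(\xi)=\sgn(g\cdot\xi)\big((g\cdot\xi)^2-\theta|\xi|^2\big)_+,\qquad y=Y\circ F.$$
Markov's inequality gives $\mathbb{P}[Y(\xi)\neq0]\leq p=1/(\theta h)$. Also $\|y\|_1\leq1$ and $\E\|y\one_U\|_1\leq\alpha$. Since $(t-\theta)_+\geq t^2-\theta t$ on $[0,1]$, we have $\E\|y\one_Z\|_1\geq\kappa-\theta=\kappa/2$.

Along a segment with unit direction $e$, the derivative of $Y$ is bounded almost everywhere by $2|g\cdot\xi||g\cdot e|+2\theta|\xi|\one_{\{Y(\xi)\neq0\}}$. The expectation of this is at most $4|\xi|/h$, so (\ref{variation}) gives $\E\,\cT(y)\leq4\sqrt\Lambda$. Apply Lemma \ref{random} with $\nu=\kappa/2$, $M=4/\kappa^2$ and $\tau=8(\sqrt\Lambda+\alpha\Phi)/\kappa$.
\end{proof}

\subsection{The main results on enlargement}

Our first way to enlarge a family costs the logarithm of the number of missing members. Put $\alpha_0=1/(4C_0)$.

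\begin{theorem}\label{with log}
There is an absolute constant $C_1$ with the following property. Let $1\leq h\leq k$ and $\Phi\geq C_1\sqrt{\lambda\log(h+1)}$. Let $U_0$ be a $\Phi$-occupied set that has a $(k,\lambda,\alpha_0)$-space. Then every family in $V\setminus U_0$ with $k-h$ members and ratios at most $\Phi/2$ has an enlargement in $V\setminus U_0$ with $k$ members and ratios at most $2\Phi$.
\end{theorem}
\begin{proof}
If not, apply Lemma \ref{exchange} with $V'=V\setminus U_0$ and $\eta=c_0/2$ to obtain $\cG$, $r$ and $U$, with $1\leq k-r\leq2h$. The given space has a subspace of dimension $k-r$ orthogonal to $\cG$. On it, Lemma \ref{cores}(iii) gives
$$\|f\one_U\|^2\leq32\lambda(\eta\Phi)^{-2}\|f\|^2\leq\alpha_0\|f\|^2$$
when $C_1$ is large. So it is a $(k-r,\lambda,2\alpha_0)$-space for the $\Phi$-occupied set $U_0\cup U$. By Lemma \ref{gauss}, the set $V'\setminus U$ contains at least $c_0(k-r)$ disjoint cores of ratio at most $C_0\sqrt{\lambda\log(2h+1)}+\Phi/2$. For large $C_1$ this is at most $\Phi$, contrary to Lemma \ref{exchange}(ii).
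\end{proof}

The second way costs only a constant factor. It stops a little short of the number of small eigenvalues, by an amount that depends only on how many eigenvalues lie just above them.

\begin{theorem}\label{no log}
For $\gamma>q$ and $0<\epsilon\leq1$ there is $K=K(\gamma,\epsilon)\geq2$ with the following property. Let $a,j\geq1$ be integers and let $\lambda>0$ satisfy $\mu_a\leq\lambda$ and $\mu_{a+2j}\geq\gamma\lambda$. Put $k'=a-\lfloor\epsilon j/4\rfloor$. Then every family $\cF$ with fewer than $k'$ members and ratios at most $\sqrt\lambda$ has an enlargement with $k'$ members and ratios at most $K\sqrt\lambda$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $\gamma$, $\epsilon$ and $q$. Put $\Phi=K_0\sqrt\lambda$; the constants $\eta\leq1/2$ and $K_0\geq2$ are fixed in Step 3. We may assume that $\cF$ has no enlargement with $k'$ members and ratios at most $2\Phi$. Lemma \ref{exchange}, with $V'=V$ and target size $k'$, then gives $\cG$, $r$ and $U$. Put $Z=V\setminus U$ and $h_0=a-r$. Then $h_0>\epsilon j/4$ and $h_0\geq k'-r$, so
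\begin{equation}\label{few}
\text{$Z$ contains at most $\eta h_0$ disjoint cores of ratio at most $\Phi$.}
\end{equation}
Let $x_1,\ldots,x_r$ be the members of $\cG$, rescaled to have norm $1$. Let $X$ be their span, and let $\Pi$ be the orthogonal projection onto $X$. Let $W$ be the span of the first $a$ eigenfunctions of $\Delta$.

\medskip\noindent\emph{Step 1: counting eigenvalues on $Z$.}
Since $\gamma>q$, we can fix $s>0$ such that $\Gamma:=1-e^{-\gamma s}>qs$. Let $H=\exp(-s\Delta/\lambda)$. This operator is a convex combination of powers of $I-\Delta$, so it is a contraction in the supremum norm. Hence $Hf(u)=d(u)^{-1}\sum_vH_{uv}f(v)$, where $H_{uv}=H_{vu}$ and $\sum_v|H_{uv}|\leq d(u)$. If $q=2$, then $H_{uv}\geq0$. The form $\cD(f)=\langle f,(I-H)f\rangle$ satisfies $0\leq\cD(f)\leq\min\{\|f\|^2,s\cE(f)/\lambda\}$, and
\begin{equation}\label{heat}
\cD(f)=\frac12\sum_{u,v}|H_{uv}|\,|f(u)-\sgn(H_{uv})f(v)|^2+\sum_u\Big(d(u)-\sum_v|H_{uv}|\Big)|f(u)|^2.
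\end{equation}
Number the $x_i$ so that $\cD(x_i)\geq\Gamma/2$ exactly when $i\leq\ell$, where $0\leq\ell\leq r$.

For $f$ supported on $Z$, define $\cQ(f)=\cD(f)+\sum_{u\in Z,v\in U}|H_{uv}||f(u)|^2$. In (\ref{heat}), use $(y\pm z)^2\leq2y^2+2z^2$ on each pair of vertices in different parts of the partition formed by $Z$ and the supports of the $x_i$ (compare \cite[Lemma 2.1]{LGT}). This gives
$$\cD\Big(f+\sum_{i>\ell}t_ix_i\Big)\leq\cQ(f)+2\sum_{i>\ell}t_i^2\cD(x_i).$$
Among the functions supported on $Z$, let $P$ be the orthogonal projection onto the span of the eigenvectors of $\cQ$ with eigenvalue less than $\Gamma$. By the last display, $\cD(f)<\Gamma\|f\|^2$ for all nonzero $f$ in a space of dimension $\rank P+r-\ell$. But $I-H$ has fewer than $a+2j$ eigenvalues less than $\Gamma$. Therefore
\begin{equation}\label{rank}
\rank P\leq h_0+2j+\ell\leq9(h_0+\ell)/\epsilon.
\end{equation}

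\medskip\noindent\emph{Step 2: tensor powers.}
We claim that there are constants $\alpha_1,c_1\in(0,1]$, independent of $\eta$ and $K_0$, for which the following holds.
\begin{quote}
$(*)$ If $U$ has an $(h,\lambda,\alpha)$-space with $\alpha\leq\alpha_1$, and $0<\kappa\leq c_1h/(h_0+\ell)$, then $Z$ contains at least $\kappa^3h/256$ disjoint cores of ratio at most $32(\sqrt\lambda+\alpha\Phi)/\kappa$.
\end{quote}
Let $F$ be the embedding, and put $F^*(u)=\one_Z(u)|F(u)|F'(u)^{\otimes q}$. For unit vectors $e,e'$ and numbers $y,z\geq0$, the inequality $1-t^q\leq q(1-t)$ on $[-1,1]$ gives
$$|ye^{\otimes q}-ze'^{\otimes q}|^2=(y-z)^2+2yz\big(1-(e\cdot e')^q\big)\leq q|ye-ze'|^2.$$
Negative signs occur in (\ref{heat}) only when $q=3$, and then the tensor power is an odd map. So passing from $\cD(F\one_Z)$ to $\cQ(F^*)$ multiplies each term inside $Z$ by at most $q$, and each term between $Z$ and $U$ by $2$. By the triangle inequality for $\sqrt\cD$,
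$$\cQ(F^*)\leq q\,\cD(F\one_Z)\leq q(\sqrt s+\sqrt\alpha)^2h.$$
Put $c=(1-qs/\Gamma)/2>0$. If $\alpha_1$ is small enough, then
$$\|PF^*\|^2\geq\|F^*\|^2-\cQ(F^*)/\Gamma\geq\big(1-\alpha-q(\sqrt s+\sqrt\alpha)^2/\Gamma\big)h\geq ch.$$
Let $\Xi=\sum_l\langle\,\cdot\,,f_l^*\rangle f_l^*$, where the $f_l^*$ are the coordinates of $F^*$. Then $\tr(P\Xi)=\|PF^*\|^2$ and $\tr(P\Xi)^2\leq\rank P\cdot\tr(\Xi^2)$. Hence
$$\frac{c^2h^2}{\rank P}\leq\tr(\Xi^2)=\sum_{u,v\in Z}d(u)d(v)|F(u)|^2|F(v)|^2\big(F'(u)\cdot F'(v)\big)^{2q}.$$
Let $g=F'(v)$, where $v\in V$ is chosen with probability $d(v)|F(v)|^2/h$. Then $\E gg^T=I/h$ and $\|g\cdot F\|=1$. Since $2q\geq4$, the left side of (\ref{fourth}) is at least $c^2h/\rank P$. By (\ref{rank}) and Lemma \ref{concentrated}, the claim holds with $c_1=c^2\epsilon/9$.

\medskip\noindent\emph{Step 3: a filter, and the constants.}
Fix $s'$ with $s<s'<\Gamma/2$, and put
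$$c_2=(\Gamma/2-s')/4,\qquad\kappa_0=c_1c_2/2,\qquad\zeta=\min\{\alpha_1/2,\ c_2/16,\ \kappa_0/128\}.$$
Choose a polynomial $\pi$ with $\pi(0)=0$ and $0\leq\pi\leq1$ on $[0,1]$, such that $\pi\leq1/2$ on $[0,1-s']$ and $\pi\geq1-\zeta$ on $[1-s,1]$. A Bernstein approximation to a ramp function will do. Let $B\geq1$ bound the sum of the absolute values of its coefficients. Put $J=\pi(H)$ and $\Lambda=B^2\lambda/s\geq\lambda$. For $i\leq\ell$ we have
\begin{equation}\label{filter}
\cE(Jx_i)\leq\Lambda\qquad\text{and}\qquad\|(I-J)x_i\|^2\geq c_2.
\end{equation}
The first bound holds because $\mu\,\pi(e^{-s\mu/\lambda})^2\leq B^2\mu e^{-2s\mu/\lambda}\leq\Lambda$ for $\mu\geq0$. For the second, $\cD(x_i)\geq\Gamma/2$ forces at least $\Gamma/2-s'$ of the squared norm of $x_i$ onto eigenvalues of $I-H$ above $s'$.

Next put
$$\kappa_1=\frac{\zeta^4}{B^2},\qquad c_3=\frac{\kappa_1^3}{256},\qquad\kappa_2=\frac{c_1}{1+1/c_3},\qquad\eta=\frac{\min\{\kappa_0,\kappa_2\}^3}{512}.$$
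Finally, take $K_0$ so large that
$$64\sqrt\Lambda\leq\min\{\kappa_0,\kappa_2\}\Phi\qquad\text{and}\qquad\omega:=\frac{32\Lambda}{(\eta\Phi)^2}\leq\min\{\zeta^2,\kappa_2/64\}.$$
By Lemma \ref{cores}(iii), every $f$ satisfies
\begin{equation}\label{poincare}
\|f\one_U-\Pi f\|^2\leq\omega\,\cE(f)/\Lambda.
\end{equation}

\medskip\noindent\emph{Step 4: we have $c_3\ell>h_0$.}
By (\ref{poincare}), $W\cap X^\perp$ contains an $(h_0,\lambda,\omega)$-space for $U$. If $c_3\ell\leq h_0$, then $(*)$ applies with $\kappa=\kappa_2$. It gives at least $2\eta h_0$ disjoint cores in $Z$ of ratio at most $\Phi$, contrary to (\ref{few}).

\medskip\noindent\emph{Step 5: we have $\sum_{i\leq\ell}\|\one_ZJx_i\|^2>\zeta^2\ell$.}
Suppose not. Then (\ref{filter}) and (\ref{poincare}) give $\sum_{i\leq\ell}\|(I-\Pi)Jx_i\|^2\leq2\zeta^2\ell$. Put
$$z_i=\Pi(I-J)x_i=(I-J)x_i+(I-\Pi)Jx_i.$$
Let $P_W$ be the orthogonal projection onto $W$. The eigenvalues of $H$ on $W$ are at least $1-s$, so $P_W(I-J)$ has norm at most $\zeta$. Hence
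$$\sum_{i\leq\ell}\|z_i\|^2\geq(c_2-2\zeta^2)\ell\qquad\text{and}\qquad\sum_{i\leq\ell}\|P_Wz_i\|^2\leq6\zeta^2\ell.$$
Diagonalize the form $\|P_Wf\|^2$ on $X$, and write $X=X_0\oplus X_1$, where $X_0$ corresponds to the eigenvalues at most $\zeta$. The components of the $z_i$ in $X_1$ have total squared norm at most $6\zeta\ell$. Their components in $X_0$ have total squared norm at most $\dim X_0$, since the $x_i$ are orthonormal and $I-J$ is a contraction. Thus $\dim X_0\geq(c_2-8\zeta)\ell\geq c_2\ell/2$.

The space $W\cap X_1^\perp$ therefore has dimension $h\geq h_0+c_2\ell/2$. For $f$ in this space we have $\Pi f\in X_0$, so
$$\|\Pi f\|^2=\langle f,P_W\Pi f\rangle\leq\sqrt\zeta\,\|f\|\,\|\Pi f\|.$$
With (\ref{poincare}), this gives $\|f\one_U\|^2\leq(\zeta+\omega)\|f\|^2\leq2\zeta\|f\|^2$. Now $(*)$ applies with $\alpha=2\zeta$ and $\kappa=\kappa_0$. It gives at least $2\eta h_0$ disjoint cores in $Z$ of ratio at most $\Phi$, contrary to (\ref{few}).

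\medskip\noindent\emph{Step 6: the missing communities.}
Let $F=(Jx_1,\ldots,Jx_\ell)$, and let $g$ be a uniformly random coordinate vector. Write $|\cdot|_p$ for the $p$-norm on $\R^\ell$. The operator with kernel $|H_{uv}|$ has norm at most $1$ by the Schur test, and $\|\sum_{i\leq\ell}|x_i|\|^2=\ell$. Expanding $J$ in powers of $H$ therefore gives $\sum_ud(u)|F(u)|_1^2\leq B^2\ell$.

H\"older's inequality gives $|\xi|^6\leq|\xi|_1^2|\xi|_4^4$. Sum over the vertices $u\in Z$ with $F(u)\neq0$, and use Cauchy--Schwarz and Step 5. The left side of (\ref{fourth}) is
$$\frac1\ell\sum_ud(u)\frac{|F(u)|_4^4}{|F(u)|^2}\geq\frac1\ell\sum_ud(u)\frac{|F(u)|^4}{|F(u)|_1^2}\geq\frac{\|F\one_Z\|^4}{B^2\ell^2}\geq\kappa_1.$$
Since $\|Jx_i\|\leq1$, Lemma \ref{concentrated} applies with $h=\ell$ and $\alpha=1$. It gives at least $c_3\ell>h_0\geq k'-r$ disjoint cores in $Z$ of ratio at most $64\Phi/\kappa_1$. Add $k'-r$ of them to $\cG$. By Lemma \ref{exchange}(iii), the result enlarges $\cF$. This proves the theorem with $K=64K_0/\kappa_1$.
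\end{proof}

\subsection{Proof of Theorem \ref{main} when $(2+\epsilon)m\leq k$}

If $\mu_k=0$, then there are $k$ disjoint cores of ratio $0$. So in this subsection and the next we assume that $\mu_k>0$.

Put $j_0=m$. As long as $\mu_{k-j_t}>0$, let $j_{t+1}$ be the least integer $j>j_t$ with $\mu_{k-j}\leq K^{-2}\mu_{k-j_t}$. The sequence stops at some $j_{t^*}\leq k$ with $\mu_{k-j_{t^*}}=0$. Put $k_t=\max\{0,k-j_t-\lfloor\epsilon j_t/4\rfloor\}$.

We construct families $\cF_{t^*},\ldots,\cF_0$, each enlarging the one before, such that $\cF_t$ has $k_t$ members and ratios at most $K\sqrt{\mu_{k-j_t}}$. For $\cF_{t^*}$ take cores of ratio $0$. Suppose that $\cF_{t+1}$ is given, and put $\lambda=\mu_{k-j_t}$. The ratios in $\cF_{t+1}$ are at most $\sqrt\lambda$, and
$$\mu_{k+j_t}\geq\mu_{k+m}\geq\gamma\mu_{k-m}\geq\gamma\lambda.$$
If $k_t=k_{t+1}$, keep the same family. Otherwise apply Theorem \ref{no log} with $a=k-j_t$ and $j=j_t$.

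We have $1\leq k-k_0\leq2m$. So Theorem \ref{with log}, with $U_0=\emptyset$ and $\lambda=\mu_k$, enlarges $\cF_0$ to a family $\cF$ with $k$ members and ratios at most $C\sqrt{\mu_k\log(m+1)}$. List its members as $x_1,\ldots,x_k$ in order of increasing ratio. By transitivity $\cF$ enlarges every $\cF_t$, and so
\begin{equation}\label{survive}
|\cF\cap\cF_t|\geq2k_t-k\geq k-(2+\epsilon/2)j_t.
\end{equation}

For (A), let $j\geq m$ and $i\leq k-(2+\epsilon)j$, and take the largest $t$ with $j_t\leq j$. Then $\mu_{k-j_t}\leq K^2\mu_{k-j}$, so (\ref{survive}) gives $\beta(x_i)\leq K^2\sqrt{\mu_{k-j}}$.

For (B), the case $t=0$ of (\ref{survive}) shows that $\beta(x_i)\leq K\sqrt{\mu_k}$ for $i\leq\epsilon m/2$. For larger $i$ we have $\log(1+m)\leq(2/\epsilon)\log(1+\min\{i,m\})$, so the common bound on $\cF$ suffices.\qed

\subsection{Proof of Theorem \ref{main} when $(2+\epsilon)m>k$}

Now (A) is vacuous and $m>k/3$. It suffices to find $k$ disjoint cores with $\beta(x_i)\leq C\sqrt{\mu_k\log(i+1)}$. Put $\lambda=\gamma\mu_k$. The minimality of $m$ gives
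\begin{equation}\label{minimal}
\mu_{k+m-1}\leq\gamma\mu_{k-m+1}\leq\lambda,
\end{equation}
which is trivial when $m=1$. Let $W$ be the span of the first $k+m-1$ eigenfunctions, and let $F$ be its embedding. The \emph{mass} of a set $U$ is $\|F\one_U\|^2$. It is the trace of the form $\|f\one_U\|^2$ on $W$, and the total mass is at most $2k$. If $U$ has mass at most $\alpha_0k/3$, then fewer than $m$ eigenvalues of this form exceed $\alpha_0$. So $U$ has a $(k,\lambda,\alpha_0)$-space.

Fix an integer constant $A\geq12/(c_0\alpha_0)$. Put $i_0=\lfloor\sqrt{k/A}\rfloor$ and $\Phi_i=2C_0\sqrt{\lambda\log(Ai^2+1)}$. We choose disjoint cores $x_1,\ldots,x_{i_0}$ such that $x_i$ has ratio at most $\Phi_i$ and its support has mass at most $2k/(c_0Ai^2)$.

At every moment, the set $U$ covered so far has mass at most $4k/(c_0A)\leq\alpha_0k/3$, so it has a $(k,\lambda,\alpha_0)$-space. To choose $x_i$, apply Lemma \ref{gauss} to a subspace of dimension $Ai^2$, with $\Phi=\Phi_i$. This gives at least $c_0Ai^2$ disjoint cores outside $U$ of ratio at most $\Phi_i$. Keep the one of least mass.

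Finally, apply Theorem \ref{with log} to the empty family, with $h=k$, $\Phi=\max\{2C_0,C_1\}\sqrt{\lambda\log(k+1)}$, and $U_0$ the set covered by $x_1,\ldots,x_{i_0}$. Keep $k-i_0$ of the resulting cores as $x_{i_0+1},\ldots,x_k$. For $i>i_0$ we have $k<Ai^2$, so these also satisfy the required bound.\qed

\subsection{Proof of Corollary \ref{main cor}}

Apply Theorem \ref{main} with $\gamma=4$ and $\epsilon=1$. Put $\Sigma=\mu_1+\cdots+\mu_k$, so that $\mu_{k-j}\leq\Sigma/(j+1)$. Given $i$, let $j=\lfloor(k-i)/3\rfloor$. If $j\geq m$, use (A) and $\mu_{k-j}\leq3\Sigma/(k+1-i)$.

Otherwise $k+1-i\leq3m$. The inequality (\ref{minimal}) holds for every value of $m$, and it gives $\mu_k\leq4\Sigma/m$. The function $t\mapsto\log(1+\min\{i,t\})/t$ is decreasing, so
$$\mu_k\log(1+\min\{i,m\})\leq12\Sigma\,\frac{\log(1+\min\{i,3m\})}{3m}\leq12\Sigma\,\frac{\log(1+\min\{i,k+1-i\})}{k+1-i}.$$
Now use (B).\qed

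\section{Antipodal Noisy Hypercube}

\subsection{Background}

The Walsh functions $W_R(u)=\prod_{l\in R}u_l$, for $R\subseteq\{1,\ldots,N\}$, form an orthonormal basis for the uniform probability measure on $\{-1,1\}^N$. Write $\widehat f(R)$ for the coefficients of $f$ in this basis. We need one consequence of the Bonami--Beckner inequality \cite[Chapter 9]{O}: if $U$ has measure $p$ and $0\leq\rho\leq1$, then
\begin{equation}\label{bonami}
\sum_R\rho^{|R|}\widehat{\one_U}(R)^2\leq p^{2/(1+\rho)}.
\end{equation}

\subsection{Eigenvalues}

The matrix with entries $\prod_l\frac{1-\rho u_lv_l}{2}$ is stochastic, and it multiplies $W_R$ by $(-\rho)^{|R|}$. Its diagonal entries equal $\omega=((1-\rho)/2)^N$, which tends to $0$. Deleting them gives the adjacency matrix of $Q_{t,N}$. So the signless normalized Laplacian has eigenvalues
$$1+\frac{(-\rho)^{|R|}-\omega}{1-\omega}.$$
The smallest $N$ of them have $|R|=1$, and the next has $|R|=3$. This gives the limits in Example \ref{cube}.

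\subsection{Conductance}

Among $t$ disjoint bipartite communities, one has a union $U=S\cup S'$ of measure $p\leq1/t$. By (\ref{bonami}),
$$1-\phi_G(U)\leq\frac{\sum_R(-\rho)^{|R|}\widehat{\one_U}(R)^2}{(1-\omega)p}\leq\frac{t^{-(1-\rho)/2}}{1-\omega}=\frac{e^{-1/4}}{1-\omega}.$$
For large $N$ this is less than $4/5$. Since $\tp_G(S,S')\geq\phi_G(U)$, Example \ref{cube} is verified.

\subsection{Sharpness}

Call a bipartite community \emph{strong} if its bipartite conductance is less than $1/5$. For $1\leq h\leq k$, let $G$ be the disjoint union of $k-h$ single edges and $Q_{t,N}$, with $N\geq2k$ large. Then $m=h$, $\tl_k\leq1/\log t$ and $\Sigma\leq h/\log t$. Any strong community has a strong restriction to some component. So $G$ has at most $k-h+t-1$ disjoint strong communities.

\medskip\noindent\emph{Corollary \ref{main cor}.} Put $j=k+1-i$. If $2\leq i\leq j$, take $h=k$ and $t=i$. If $j<i$, take $h=2j$ and $t=j+1$. In both cases the square root in the corollary is $O(1)$, while the $i$th best of any $k$ disjoint communities is not strong. For $i=1$, use $k$ disjoint triangles instead; every community there has bipartite conductance at least $1/3$.

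\medskip\noindent\emph{The logarithm in (B).} The choice $h=t$ shows that it is needed at $i=k$ for every $2\leq m\leq k$. The choice $h=k$, $t=i$ shows that it is needed at $m=k$ for every $i\geq2$.

\medskip\noindent\emph{The coefficient $2$ in (A).} Take $2j$ disjoint edges and $k=3j$. Then $\tl_{k-j}=0$, so $m\leq j$. A community of bipartite conductance $0$ uses at least two of the $4j$ vertices. So among $k$ disjoint communities, at most $j=k-2j$ have bipartite conductance $0$. The same example serves for classical communities.

\medskip\noindent\emph{The condition on $\gamma$.} Let $\gamma<3$, and take $G=Q_{t,N}$ and $k=N$, with $t$ large and then $N$ large. The ratio $\tl_{k+1}/\tl_{k-1}$ is close to $1+\rho+\rho^2>\gamma$, so $m=1$. Since $\tl_k\leq1/\log t$, part (B) would give $N$ disjoint strong communities, which is false. For classical communities, replace $-\rho$ by $\rho$ in the weights and take $k=N+1$. The conductance estimate is unchanged, and $\lambda_{k+1}/\lambda_{k-1}\to1+\rho$. So the theorem fails there for every $\gamma<2$.

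\end{document}
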